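\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\la}{\lambda}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\title{Pure literals and a short count of the clusters generated by random pair incompatibilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Declare each pair of alleles at distinct loci, among $n$ diallelic loci, to be incompatible independently with probability $c/(2n)$, where $0<c<1$ is fixed. The genotypes with no incompatible pair are the solutions of a random 2-SAT formula. Pitman proved that the number of clusters they form under single locus mutations converges weakly to $2^\Psi$, where $\Psi$ is Poisson distributed. We give a short proof whose only outside ingredient is Harris's inequality. It rests on two observations: the pure literal rule preserves the number of clusters, and it is enough to bound each limiting probability from below. For the same range of $c$, short additions show that the error in total variation is $O(n^{-1})$ and that the expected number of clusters converges to $((1-c)e^c)^{-1/2}$.
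\end{abstract}

\section{Introduction}

Consider $n$ genetic loci, with two alleles $0_i$ and $1_i$ at locus $i$. We write $\bar x$ for the other allele at the locus of $x$. A {\em genotype} is a set consisting of one allele from each locus, and so is a vertex of the cube $Q^n$. By a {\em pair} we always mean an unordered pair of alleles at distinct loci. Given a set $F$ of pairs, called {\em incompatibilities}, a genotype is {\em viable} when it contains no member of $F$. This is a fitness landscape in the sense of Wright \cite{Wri}, with only two levels of fitness; see \cite{GPG} for the biological background.

In the language of logic, alleles are literals and the incompatibility $\{x,y\}$ is the clause $\bar x\vee\bar y$. We therefore call $F$ a {\em formula}. Its satisfying assignments are the viable genotypes.

Let $Q_F$ be the graph on the viable genotypes in which two are neighbors if they differ at exactly one locus. Its components are the {\em clusters}. Their number is denoted $N(F)$, and is zero if no genotype is viable. When each of the $4\binom n2$ pairs is placed in $F$ independently with probability $p$, we write $N_n=N(F)$. Our purpose is to give a simple proof of the following result.

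\begin{thm}[Pitman \cite{Pit07}]\label{thm:main}
Fix $0<c<1$ and let $p=c/(2n)$. Then $N_n$ converges weakly to $2^\Psi$, where $\Psi$ is Poisson with mean
$$\la=\sum_{i\ge2}\frac{c^i}{2i}=-\frac12\left(\ln(1-c)+c\right).$$
In particular, $P(N_n=1)\to e^{-\la}=\sqrt{(1-c)e^c}$.
\end{thm}

For fixed $c>1$, the probability that some genotype is viable tends to zero, by the threshold theorem of Chv\'atal and Reed \cite{CR} and Goerdt \cite{Go}. Theorem~\ref{thm:main} thus covers everything below the threshold.

The proof in \cite{Pit07} describes the clusters through the partial order on the strong components of a digraph, and takes satisfiability from the threshold theorem. It then truncates the number of cycles and applies the Chen--Stein method, which requires a count of overlapping cycles. A journal version appeared as \cite{Pit11}. We have seen only its abstract, and our comparisons are with the preprint.

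None of those steps is needed here. We delete loci one at a time, without changing the number of clusters, until only disjoint cycles remain. We then bound from below the probability that a prescribed family of cycles is what remains. These lower bounds add up to one in the limit, so they are sharp. As a result there are no higher moments or overlaps to estimate, and satisfiability needs no separate argument.

Several of the ideas are borrowed. The role of cycles and the computation of $\la$ come from \cite{Pit07}. The deletion step is the pure literal rule of Davis and Putnam \cite{DP}; its effect on clusters is elementary and may well be folklore. Kim \cite{Kim} showed by Poisson cloning that, below the threshold, the rule typically leaves a formula in which each remaining literal occurs once, that is, a union of disjoint cycles. See \cite{Rav} for what it leaves in the critical window. We use neither result. Our obstructions are a variant of the bicycles of \cite{CR}. Our use of Harris's inequality is the easy half of Janson's inequality, and summing over disjoint families is also familiar from that setting \cite[Chapter 8]{AS}. The contribution of this note is to combine these ideas into a one-sided argument.

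\section{The digraph}

A genotype avoids the pair $\{x,\bar y\}$ exactly when it obeys the implication ``if $x$, then $y$.'' Accordingly, we use
$$x\to y\quad\text{as a name for the pair}\quad\{x,\bar y\}.$$
The same pair is also named $\bar y\to\bar x$. Drawing both arrows for every member of $F$ gives the implication digraph of Aspvall, Plass and Tarjan \cite{APT}.

A {\em ring} of length $i\ge2$ is a set of pairs
$$\{x_1\to x_2,\ \ldots,\ x_{i-1}\to x_i,\ x_i\to x_1\},$$
where $x_1,\ldots,x_i$ lie at distinct loci. In the digraph it appears as a cycle together with the complementary cycle. Each of the $2i$ alleles at these loci belongs to exactly one of the ring's $i$ pairs. Any one of these alleles may serve as $x_1$, after rotating or passing to the complementary cycle, and it determines the rest of the sequence. Hence each ring arises from exactly $2i$ sequences. A genotype avoids all the pairs of the ring if and only if it contains every $x_j$ or every $\bar x_j$.

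A {\em $k$-packing} is a union $H$ of $k\ge0$ rings on pairwise disjoint sets of loci. These rings are the connected pieces of $H$, so $H$ determines them. We write $S(H)$ for the set of loci of $H$, and note that $|S(H)|=|H|$. As a formula on $S(H)$, the packing has $2^k$ viable genotypes. Any two of them differ on a whole ring, and hence at two or more loci, so
\begin{equation}\label{eq:packing}
N(H)=2^k.
\end{equation}
This includes $k=0$, when the only genotype is the empty one.

\section{The number of clusters}

\subsection{Two deterministic lemmas}

In this subsection $F$ is a fixed formula on any finite set of loci. We begin with the pure literal rule.

\begin{lem}\label{lem:pure}
Suppose that the allele $x$ belongs to no pair of $F$. Form $F'$ by deleting the locus of $x$ and all pairs that involve this locus. Then $N(F')=N(F)$.
\end{lem}

\begin{proof}
The viable genotypes that contain $x$ induce a copy of $Q_{F'}$ in $Q_F$. Consider the map that sets the allele at the locus of $x$ equal to $x$. It preserves viability and moves each genotype by at most one step, so every cluster of $Q_F$ meets the copy. It also fixes the copy and takes neighbors to neighbors or to a single genotype. So two genotypes of the copy that are connected in $Q_F$ are connected within the copy.
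\end{proof}

Containing a $k$-packing does not by itself give a formula $2^k$ clusters. The two rings $\{1_1\to1_2,\,1_2\to1_1\}$ and $\{1_3\to1_4,\,1_4\to1_3\}$ leave the four genotypes $0000$, $0011$, $1100$, $1111$. Adding $1_1\to1_3$ removes $1100$ and leaves three clusters.\footnote{This formula has two splitting pairs in the sense of \cite{Pit07}, so the count $2^k$ in Corollary~3 of that preprint needs a further hypothesis, such as the absence of paths between different splitting pairs.} The next definition excludes such links, along with any further rings.

Let $H$ be a packing and $S=S(H)$. An {\em obstruction} to $H$ is a set of pairs, disjoint from $H$, of the form
\begin{equation}\label{eq:obs}
B=\{x_0\to x_1,\ x_1\to x_2,\ \ldots,\ x_\ell\to x_{\ell+1}\},\qquad \ell\ge0,
\end{equation}
where $x_1,\ldots,x_\ell$ lie at distinct loci outside $S$, and each of $x_0$ and $x_{\ell+1}$ lies at one of these $\ell$ loci or at a locus of $S$.

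\begin{lem}\label{lem:peel}
Suppose that $F$ contains a $k$-packing $H$ and no obstruction to $H$. Then $N(F)=2^k$, and $H$ is the union of all the rings in $F$.
\end{lem}

\begin{proof}
We use induction on the number of loci outside $S=S(H)$. If there are none, a pair in $F\setminus H$ would form an obstruction with $\ell=0$. So $F=H$, and \eqref{eq:packing} applies.

Otherwise, take a longest sequence $x_1,\ldots,x_\ell$ of alleles at distinct loci outside $S$ such that $x_j\to x_{j+1}$ is in $F$ for $1\le j<\ell$. A single allele qualifies, so $\ell\ge1$. Suppose that $\bar x_1$ and $x_\ell$ each belong to a pair of $F$, and write these pairs as $x_0\to x_1$ and $x_\ell\to x_{\ell+1}$. By maximality, each of $x_0$ and $x_{\ell+1}$ lies at a locus of the sequence or of $S$. Every pair in \eqref{eq:obs} then involves a locus outside $S$, so none is in $H$, and $F$ contains an obstruction. This is a contradiction.

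Hence $\bar x_1$ or $x_\ell$ belongs to no pair of $F$. Delete its locus. By Lemma~\ref{lem:pure}, the number of clusters is unchanged. No ring is lost, since a ring uses both alleles at each of its loci. The smaller formula still contains $H$ and no obstruction to $H$, so the induction hypothesis finishes the proof.
\end{proof}

\subsection{Proof of the theorem}

Now let $F$ be random, with $p=c/(2n)$ and $0<c<1$. We first count packings. Write $(n)_s=n(n-1)\cdots(n-s+1)$, which is zero for $s>n$. Given lengths $i_1,\ldots,i_k\ge2$ with sum $s$, there are $2^s(n)_s/\prod_j(2i_j)$ ordered lists of rings of these lengths on disjoint sets of loci. Each $k$-packing comes from $k!$ ordered lists. Since $2p=c/n$, every function $f\ge0$ satisfies
\begin{equation}\label{eq:count}
\sum_{k\text{-packings }H}p^{|H|}f(|H|)
=\frac1{k!}\sum_{i_1,\ldots,i_k\ge2}\frac{(n)_s}{n^s}\,f(s)\prod_{j=1}^k\frac{c^{i_j}}{2i_j},
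\qquad s=i_1+\cdots+i_k.
\end{equation}
For $k=0$ both sides equal $f(0)$. Taking $k=1$ and $f=1$ shows that the sum of $p^{|B|}$ over all rings $B$ is at most $\la$.

Harris's inequality \cite{Har} (see also \cite[Chapter 6]{AS}) says that decreasing events are positively correlated under a product measure. In particular, for any family $\mathcal B$ of sets of pairs,
\begin{equation}\label{eq:harris}
P(F\text{ contains no member of }\mathcal B)\ge\prod_{B\in\mathcal B}\left(1-p^{|B|}\right).
\end{equation}
Let $A_H$ be the event that $F$ contains the packing $H$ and no obstruction to $H$.

\begin{lem}\label{lem:lower}
Let $K_s=2c\sum_{\ell\ge0}(s+\ell)^2c^\ell$, which is finite and does not depend on $n$. If $H$ is a packing with $|H|=s$, then
$$P(A_H)\ge p^s\exp\left(-\frac{\la+K_s/n}{1-p}\right).$$
\end{lem}

\begin{proof}
We claim that an obstruction \eqref{eq:obs} either is a ring or has $\ell+1$ distinct pairs. This is clear for $\ell=0$, so let $\ell\ge1$. The middle pairs $\{x_j,\bar x_{j+1}\}$, $1\le j<\ell$, are distinct and contain neither $\bar x_1$ nor $x_\ell$. The only possible repetition is therefore between the first and last pairs, $\{x_0,\bar x_1\}=\{x_\ell,\bar x_{\ell+1}\}$. As $\bar x_1\ne x_\ell$, this forces $x_0=x_\ell$ and $x_{\ell+1}=x_1$, and the obstruction is a ring.

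There are at most $(2n)^\ell$ choices for $x_1,\ldots,x_\ell$, and then at most $2(s+\ell)$ for each of $x_0$ and $x_{\ell+1}$. Summing over the obstructions to $H$, with the rings taken separately, gives
$$\sum_Bp^{|B|}\le\la+\sum_{\ell\ge0}(2n)^\ell\,4(s+\ell)^2\,p^{\ell+1}=\la+\frac{K_s}n.$$
Obstructions are disjoint from $H$, so their absence is independent of the event $H\subseteq F$, which has probability $p^s$. Now apply \eqref{eq:harris} and the inequality $1-t\ge e^{-t/(1-p)}$ for $0\le t\le p$.
\end{proof}

By Lemma~\ref{lem:peel}, the events $A_H$ are pairwise disjoint, and $N_n=2^k$ on $A_H$ when $H$ is a $k$-packing. Summing Lemma~\ref{lem:lower} with the help of \eqref{eq:count}, we get
\begin{equation}\label{eq:main}
P(N_n=2^k)\ge\frac1{k!}\sum_{i_1,\ldots,i_k\ge2}\frac{(n)_s}{n^s}\exp\left(-\frac{\la+K_s/n}{1-p}\right)\prod_{j=1}^k\frac{c^{i_j}}{2i_j}.
\end{equation}
The terms are nonnegative, and for fixed $s$ the factor in front of the product tends to $e^{-\la}$. By Fatou's lemma,
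$$\liminf_{n\to\infty}P(N_n=2^k)\ge\pi_k:=e^{-\la}\frac{\la^k}{k!}\qquad\text{for every }k\ge0.$$
Since $\sum_k\pi_k=1$, the total variation distance between the laws of $N_n$ and $2^\Psi$ is
\begin{equation}\label{eq:tv}
d_n=\sum_{k\ge0}\left(\pi_k-P(N_n=2^k)\right)^+.
\end{equation}
The $k$th term is at most $\pi_k$ and tends to zero, so $d_n\to0$ by dominated convergence. This proves Theorem~\ref{thm:main}.\qed

\subsection{Discussion}

The preprint \cite{Pit07} ends by asking whether $E(N_n)$ converges, and identifies correlations between long cycles as the difficulty. Counting packings avoids these correlations. The proof above also gives a rate of convergence. Neither fact is needed for Theorem~\ref{thm:main}.

\begin{prop}
Fix $0<c<1$ and let $p=c/(2n)$. Then
\begin{itemize}
\item[(i)] $d_n=O(n^{-1})$, with a constant depending on $c$;
\item[(ii)] $E(N_n)\le e^\la$ for every $n$, and $E(N_n)\to e^\la=((1-c)e^c)^{-1/2}$.
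\end{itemize}
\end{prop}

\begin{proof}
For (i), note that $1-(n)_s/n^s\le s^2/n$, that $K_s\le K_1(1+s)^2$, and that $p\le1/2$. The factor in front of the product in \eqref{eq:main} is therefore at least $e^{-\la}-C(1+s)^2/n$, where $C$ depends only on $c$. Since $1+s\le\prod_j(1+i_j)$, it follows from \eqref{eq:main} and \eqref{eq:tv} that
$$d_n\le\frac Cn\sum_{k\ge0}\frac1{k!}\Bigg(\sum_{i\ge2}\frac{(1+i)^2c^i}{2i}\Bigg)^k=O(n^{-1}).$$

For (ii), let $W$ be the number of packings contained in $F$, including the empty one. We claim that $N(F)\le W$ for every formula. Take a maximal packing $H\subseteq F$, with $k$ rings. Every subfamily of these rings forms a packing, so $W\ge2^k$. Viable genotypes have at most $2^k$ restrictions to $S(H)$. It therefore suffices to connect any two viable genotypes $u\ne v$ that agree on $S(H)$.

We do this by the mutation argument used in \cite[Lemma 2]{Pit07}; compare \cite{Ist}. The alleles of $v\setminus u$ lie at distinct loci outside $S(H)$. By the maximality of $H$, the digraph has no cycle among them, so some $x\in v\setminus u$ has no arrow to another allele of $v\setminus u$. If $x\to y$ is in $F$, then $y\in v$ because $v$ is viable, and hence $y\in u$. Thus $x$ is incompatible with no allele of $u$. Replacing $\bar x$ by $x$ in $u$ gives a viable genotype one step closer to $v$, and repeating this proves the claim.

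By \eqref{eq:count}, $E(N_n)\le E(W)\le\sum_k\la^k/k!=e^\la$. On the other hand, Fatou's lemma gives $\liminf E(N_n)\ge\sum_k2^k\pi_k=e^\la$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AS} N.~Alon and J.~H. Spencer, {\em The Probabilistic Method}, 4th ed., Wiley, 2016.

\bibitem{APT} B.~Aspvall, M.~F. Plass and R.~E. Tarjan, A linear-time algorithm for testing the truth of certain quantified Boolean formulas, {\em Inform. Process. Lett.} 8 (1979), 121--123.

\bibitem{CR} V.~Chv\'atal and B.~Reed, Mick gets some (the odds are on his side), {\em Proc. 33rd IEEE Symposium on Foundations of Computer Science} (1992), 620--627.

\bibitem{DP} M.~Davis and H.~Putnam, A computing procedure for quantification theory, {\em J. ACM} 7 (1960), 201--215.

\bibitem{Go} A.~Goerdt, A threshold for unsatisfiability, {\em J. Comput. System Sci.} 53 (1996), 469--486.

\bibitem{GPG} J.~Gravner, D.~Pitman and S.~Gavrilets, Percolation on fitness landscapes: effects of correlation, phenotype, and incompatibilities, {\em J. Theoret. Biol.} 248 (2007), 627--645.

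\bibitem{Har} T.~E. Harris, A lower bound for the critical probability in a certain percolation process, {\em Proc. Cambridge Philos. Soc.} 56 (1960), 13--20.

\bibitem{Ist} G.~Istrate, Satisfying assignments of random Boolean CSP: clusters and overlaps, arXiv:cs/0703065 (2007).

\bibitem{Kim} J.~H. Kim, Finding cores of random 2-SAT formulae via Poisson cloning, arXiv:0808.1599 (2008).

\bibitem{Pit07} D.~Pitman, Splitting pairs and the number of clusters generated by random pair incompatibilities, arXiv:math/0701656 (January 2007).

\bibitem{Pit11} D.~Pitman, Random 2-SAT solution components and a fitness landscape, {\em Discrete Math. Theor. Comput. Sci.} 13:2 (2011), 45--62.

\bibitem{Rav} V.~Ravelomanana, Inside the critical window of random 2-SAT, arXiv:2612.39208 (2026).

\bibitem{Wri} S.~Wright, The roles of mutation, inbreeding, crossbreeding and selection in evolution, {\em Proc. Sixth International Congress of Genetics} 1 (1932), 356--366.

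\end{thebibliography}

\end{document}
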